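# Branch-and-Cut With Random Dense Parity Constraints: Lower Bounds From Decoding to Discrete Integration

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing reduces the estimation of a partition function to MAP queries with random parity constraints. An integer programming solver run on these queries gives upper bounds that improve with time. We study how long it takes before these bounds become informative. We consider the formulation with one integer slack variable per constraint, in which a single branching step can carry out Gaussian elimination. The solver may branch and cut on arbitrary integer combinations of the original variables, the slack variables and, for grid models, the edge indicators. Other auxiliary variables are continuous.

For an absolute constant $c>0$ and $m\le n-n^{1-c}$ uniformly random constraints on $n$ variables, we prove that with high probability every tree with at most $2^{n^c}$ leaves gives a bound within $O(n^{1-c})$ of the *unconstrained* optimum. This holds for all models in which each variable has bounded influence on the log-weight. The resulting bound on the partition function matches the trivial one up to a factor $e^{o(n)}$. Without integer slack variables, we obtain a $2^{\Omega(n)}$ lower bound for every pairwise independent family of parity constraints, including Toeplitz matrices.

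## 1 INTRODUCTION

Upper bounds on the partition function of a graphical model are difficult to obtain, because they must account for configurations that an algorithm never visits. Convex variational methods provide such bounds, but they can be loose. The WISH algorithm [9] offers an alternative. It estimates the partition function from MAP queries with random parity constraints, and upper bounds on the queries translate into an upper bound on the sum.

Ermon et al. [10] developed this idea by writing each query as an Integer Linear Program (ILP). They simplified the constraints by row operations and let a branch-and-cut solver tighten the relaxation over time. On small Ising grids this outperformed tree-reweighted belief propagation. Their work gives no guarantee on the quality of the bound after a limited search. The NP-hardness of decoding does not settle the matter, since it concerns worst-case matrices.

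In this paper, we give unconditional lower bounds for the random queries themselves. We let the solver know the exact marginal polytope of the model and the parity polytope of every implied constraint. It may also choose the best possible tree for each instance, with no limit on depth or coefficients. Our main result concerns uniformly random dense constraints written as $Ax-b=2s$, with $s$ an integer vector. We show that trees with up to $2^{n^c}$ leaves can barely distinguish such a query from the unconstrained one. The solver's bound on the partition function is then essentially the number of configurations times the largest weight.

The slack variables $s$ are the source of difficulty. With them, one disjunction refutes any inconsistent system of parity constraints, and a short sequence of disjunctions discards half of all configurations. Arguments that count configurations leaf by leaf therefore break down. We construct an adversary that removes a constant fraction of the tree in each round. It uses auxiliary random vectors to identify the few directions in which the solver's inequalities have become restrictive, and it repairs the parity constraints that these directions determine.

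## 2 PROBLEM STATEMENT

We consider a graphical model with weight function $w:\{0,1\}^n\to\mathbb R_{>0}$ and partition function $Z=\sum_x w(x)$. The model is **$L$-Lipschitz** if flipping one variable changes $\ln w$ by at most $L$. Models with bounded degree and bounded log-potentials have $L=O(1)$. We write $x^*$ for a configuration of largest weight.

Given $A\in\{0,1\}^{m\times n}$ and $b\in\{0,1\}^m$, a MAP query is

$$\max_x\ \ln w(x)\quad\text{subject to}\quad Ax=b \bmod 2. \tag{1}$$

Each $u\in\mathbb F_2^m$ defines an implied constraint $uAx=ub \bmod 2$, which we call the **check** $u$. Its **parity polytope** is the convex hull of the configurations that satisfy it.

**Definition 1.** The relaxation $\mathcal R(A,b)$ is the set of probability distributions $\nu$ on $\{0,1\}^n$ whose mean lies in the parity polytope of every check. The objective value of $\nu$ is $\mathbb E_\nu[\ln w]$.

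Each $\nu\in\mathcal R(A,b)$ gives a feasible point, with the same objective value, of each LP relaxation in [10]. This is true for all three encodings of the parity polytope used there [11, 16, 22], and after any row operations on $[A|b]$.

We next specify the integer variables. The vector $\varphi(x)$ lists the variables $x_i$. For a pairwise model on the $\sqrt n\times\sqrt n$ grid, it also lists the four indicator variables of each edge. The **slack variables** are $s(x)=(Ax-b)/2$, computed over the reals.

**Definition 2.** A **split** is a function $f(x)=\beta+\alpha\cdot\varphi(x)+g\cdot s(x)$, where $\beta$, $\alpha$ and $g$ are integral. It is **slack-free** if $g=0$. A **tree** is a binary tree with a split $f$ at each internal node, whose two outgoing edges impose $\mathbb E_\nu f\le0$ and $\mathbb E_\nu f\ge1$. The **bound** of the tree is the largest objective value of a $\nu\in\mathcal R(A,b)$ that satisfies all inequalities on some root-to-leaf path.

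Replacing $f$ by $1-f$ exchanges the two edges. A Chvátal–Gomory cut is a node with one infeasible child, and split cuts in the integer variables can be simulated with a constant number of nodes each [1, 2]. The slack of any implied check is an integer combination of $s$, $x$ and $1$, so row operations create no new splits.

The auxiliary variables of the encodings in [11, 22] are treated as continuous. Branching or cutting on their integrality is outside our model.

## 3 BACKGROUND

### 3.1 UPPER BOUNDS FROM WISH

For each $m=0,\dots,n$, WISH solves several independent queries with $m$ constraints and takes the median optimal weight $M_m$. It returns

$$M_0+\sum_{m=1}^{n}2^{m-1}M_m. \tag{2}$$

If $x\mapsto Ax+b \bmod 2$ is drawn from a pairwise independent family, then (2) is within a factor 16 of $Z$ with high probability [9]. We write $\overline Z$ for the value of (2) when each optimal weight is replaced by the exponential of the bound of a tree. Then $Z\le16\overline Z$ with high probability.

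### 3.2 EARLIER LOWER BOUNDS

Trees with general splits are studied in proof complexity under the name Stabbing Planes [2]. Exponential lower bounds are known for polytopes with exponentially many constraints [6, 7], and Theorem 1 below is a counting argument of a similar kind. For compact formulations, Fleming et al. [12] proved $2^{n^{\Omega(1)}}$ bounds for trees with small coefficients. Gläser and Pfetsch [14] obtained bounds of this form without the restriction on coefficients. Both use instances that encode hard monotone functions.

Inconsistent systems of short parity constraints, written as clauses, have quasi-polynomial refutations [2, 6, 12]. Dantchev et al. [5] proved polynomial lower bounds for some of these systems. With slack variables, each of them has a refutation with two leaves, so this source of hardness is not available to us.

For decoding, Ghazi and Lee [13] proved lower bounds on LP and SDP hierarchies for low density codes. Exponential lower bounds are also known for general linear and semidefinite formulations [3, 17]. There the formulation is fixed before the objective is given, whereas our trees may depend on it. We are not aware of a published superpolynomial lower bound for general branch-and-cut on random instances of (1) with integer slack variables.

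### 3.3 TOOLS

Besides standard concentration inequalities, we use the following three facts.

- **Parity polytopes** [16]. Consider a check with nonempty support. A point of $[0,1]^n$ lies in its parity polytope if and only if, restricted to the support, it has $\ell_1$ distance at least 1 from every violating 0/1 vector.
- **John's theorem.** For every seminorm $\rho$ on $\mathbb R^d$ there is a Euclidean seminorm between $\rho$ and $\sqrt d\,\rho$.
- **Duality** [20, Corollary 16.4.1]. Let $K_0,\dots,K_t$ be bounded convex sets whose relative interiors have a common point. Every linear function $a$ can be written as $a_0+\dots+a_t$ with $\sup_{\cap_iK_i}a=\sum_i\sup_{K_i}a_i$.

## 4 LOWER BOUNDS

### 4.1 FORMULATIONS WITHOUT SLACK VARIABLES

We begin with the simpler case.

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there is $c_\varepsilon>0$ such that the following holds for large $n$. Let $m\le(1-\varepsilon)n$, and draw $Ax+b$ from any pairwise independent family. With probability at least $1-2^{-\varepsilon n/2}$, for every $L$-Lipschitz model, every tree with slack-free splits and at most $2^{c_\varepsilon n}$ leaves has bound at least $\ln w(x^*)-\varepsilon Ln$.*

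*Proof.* Pairwise independence gives $\Pr[Ax=0]=2^{-m}$ for $x\ne0$. Taking expectations in the identity

$$\#\{u:uA=v\}=2^{m-n}\sum_{x:\,Ax=0}(-1)^{v\cdot x}$$

shows that, for each $v$, the expected number of $u\neq0$ with $uA=v$ is $(2^m-1)2^{-n}$. Let $\delta<1/2$ have binary entropy $\varepsilon/2$. By a union bound, with the stated probability every check $u\ne0$ has length at least $\delta n$.

Flip each bit of $x^*$ independently with probability $p=\varepsilon/4$. A slack-free split is integer valued, so every configuration reaches a leaf. If there are $S$ leaves, then for some leaf the event of reaching it with at most $\varepsilon n$ flips has probability at least $1/(2S)$. Let $\nu$ be the distribution conditioned on this event. It satisfies the inequalities of the leaf and has the required objective value.

By Pinsker's inequality and superadditivity of relative entropy, at most $2\ln(2S)/p^2$ bits have flip probability outside $[p/2,3p/2]$ under $\nu$. For small $c_\varepsilon$ this is at most $\delta n/2$. Each check $u\neq 0$ therefore contains $\delta n/2$ variables whose means are at distance at least $p/2$ from $\{0,1\}$. Hence $\nu\in\mathcal R(A,b)$ for large $n$. □

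### 4.2 FORMULATIONS WITH SLACK VARIABLES

A general split takes values in $\frac12\mathbb Z$. Its value at $x$ is an integer exactly when $x$ satisfies the check $g \bmod 2$. A configuration with $f(x)=1/2$ reaches neither child, so the preceding proof does not apply. The following is our main result.

**Theorem 2.** *Let $c=1/204$, let $n$ be large, and let $m\le n-n^{1-c}$. With probability at least $1-2^{-\sqrt n}$ over a uniformly random $A\in\{0,1\}^{m\times n}$, the following holds for every $b$ and every $L$-Lipschitz model. Every tree with at most $2^{n^c}$ leaves has bound at least*

$$\ln w(x^*)-Ln^{1-c}.$$

The proof occupies Sections 5 and 6. We have not optimized $c$. Some gap between $m$ and $n$ is necessary, because for $A$ of full rank, branching on the free variables solves (1) with $2^{n-m}$ leaves.

**Corollary 1.** *Run WISH on an $L$-Lipschitz model with uniformly random constraints, using trees with at most $2^{n^c}$ leaves. With probability $1-o(1)$,*

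$$\overline Z\ge2^n\,w(x^*)\,e^{-(L+1)n^{1-c}}.$$

*Suppose also that $L=O(1)$ and that $\ln w(x^*)$ exceeds the average of $\ln w$ by $\Omega(n)$. Then $\overline Z\ge e^{\Omega(n)}Z$ with probability $1-o(1)$.*

*Proof.* Take $m=\lfloor n-n^{1-c}\rfloor$. By Markov's inequality, with probability $1-o(1)$ the conclusion of Theorem 2 holds for more than half of the queries at this level. The first claim follows from $\overline Z\ge2^{m-1}M_m$.

Let the excess over the average be $\gamma n$. By McDiarmid's inequality, at most an $e^{-\gamma^2n/(2L^2)}$ fraction of the configurations have weight above $w(x^*)e^{-\gamma n/2}$. Thus $Z\le2^nw(x^*)e^{-\Omega(n)}$. □

The second claim applies even to the independent model $w(x)=\exp(-\sum_ix_i)$, for which tree-reweighted belief propagation is exact. For this model, query (1) is maximum-likelihood decoding of a random linear code.

## 5 THE ADVERSARY

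The adversary maintains a product distribution over blocks of variables, supported close to $x^*$. Its support shrinks from round to round, and the last distribution will be the required $\nu$.

### 5.1 BLOCKS AND PARAMETERS

Let $k=\lfloor n^{1/203}\rfloor$, which we assume to be large. We use the following parameters.

| Parameter | Value | Role |
|---|---|---|
| $D$ | $k^8$ | number of independent parities fixed in a block |
| $r$ | $k^9$ | number of independent checks fixed overall |
| $B$, $d$ | $k^{10}$, $k^{11}$ | variables and features per block |
| $\lambda$, $\sigma$ | $k^{35}$, $k^{36}$ | scales of the auxiliary random vectors |
| $\kappa$ | $k^{47}$ | roundness of a block distribution |
| $h$ | $k^{57}$ | blocks used to enforce a split |
| $F$ | $k^{179}$ | blocks that move far in a round |
| $V$ | $k^{180}$ | blocks on which an unfixed check varies |

Choose $N$ disjoint blocks of $B$ variables with $NB\ge(1-1/k)n$, and freeze the remaining variables at their values in $x^*$. On the grid, the blocks are squares of side $k^5$ separated by frozen rows and columns. Then $k^{192}\le N\le e^k$ and $m\le(1-4/k)NB$. The tree has $S\le(3/2)^{k-1}$ leaves.

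Each coordinate of $\varphi$ now depends on at most one block, and at most $d$ coordinates depend on any given block. We identify an assignment to a block with its feature vector in $\{0,1\}^d$. A split is then an affine function on $\mathbb R^{dN}$. We write $A_j$ for the columns of $A$ in block $j$.

**Lemma 1.** *With probability at least $1-2^{-NB/k}$, the following hold for every set $J$ of at least $(1-1/k)N$ blocks.*

1. *No $u\ne0$ has $uA_j=0$ for all $j\in J$.*
2. *For any subspaces $\Gamma_j\subseteq\mathbb F_2^B$ of dimension at most $D$, the space $\{u:uA_j\in\Gamma_j\text{ for all }j\in J\}$ has dimension less than $r$.*

*Proof.* The first property fails with probability at most $2^{m+N-(1-1/k)NB}\le2^{N-3NB/k}$.

For the second, fix $r$ linearly independent vectors $u$. Their products with the $A_j$ form independent uniform $r\times B$ matrices. Counting factorizations, each has rank at most $D$ with probability at most $2^{D(r+B)-rB}\le2^{-(1-2/k)rB}$. The failure probability is thus at most $2^{rm+N-(1-3/k)rNB}\le2^{N-rNB/k}$. □

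The second property is related to the subspace designs used in list decoding [15]. Lemma 1 is the only place where we use the randomness of $A$. We apply it to the two block layouts, general and grid, and assume its conclusion from now on.

### 5.2 TWO GEOMETRIC LEMMAS

For a finite set $Y\subset\mathbb R^d$, let $\rho_Y(a)=\max_{y\in Y}a\cdot y-\min_{y\in Y}a\cdot y$.

**Definition 3.** A distribution with support $Y$ and mean $z$ is **round** if $\mathbb E|a\cdot(y-z)|\ge\rho_Y(a)/\kappa$ for all $a$.

The next lemma is a variant of the outlier removal lemmas in [4, 8].

**Lemma 2.** *Every distribution on $\{0,1\}^d$ becomes round after conditioning on some set of probability at least $1-4d^4/\kappa=1-4/k^3$.*

*Proof.* While some $a$ violates roundness, remove the points with $|a\cdot(y-z)|>\rho_Y(a)/(4d)$. By Markov's inequality, their current probability is at most $4d/\kappa$.

Let $\ell$ be the dimension of $\operatorname{conv}Y$. Every section of this body by a level set of $a$ has volume at most $\ell$ times the volume of the body divided by its width. The retained slab has relative width at most $1/(2d)$, so it contains at most half of the volume. Each step therefore halves the volume or lowers the dimension.

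Measure volume by projecting injectively onto $\ell$ coordinates. A 0/1 polytope then has volume between $1/\ell!$ and 1, so there are at most $\ell^2$ steps in dimension $\ell$. There are at most $d^3$ steps in total. □

For a Gaussian law with covariance $\Sigma$, possibly singular, let $\|a\|_\Sigma=(a^\top\Sigma a)^{1/2}$. We call $a$ **narrow** for a random vector $G$ if $\Pr[|a\cdot G-\tau|\ge1]<k^{-3}$ for some real $\tau$.

**Lemma 3.** *Suppose that the law of $G$ is at most $e^{k^2}$ times a Gaussian law with covariance $\Sigma$. There is a subspace $W$ of dimension at most $k^2$ such that every narrow $a$ can be written as $a'+a''$, with $a'\in W$, $\|a'\|_\Sigma\le5e^{k^2}$ and $\|a''\|_\Sigma\le3$.*

*Proof.* Greedily choose narrow vectors, each at $\|\cdot\|_\Sigma$-distance more than 3 from the span of the earlier ones. Suppose that we find $k^2+1$ of them. Their values at $G$ all lie in the corresponding intervals of length 2 with probability more than $1/2$.

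Under the Gaussian law, each value has conditional standard deviation more than 3 given the earlier values. It therefore lies in its interval with conditional probability less than $1/e$. This gives $1/2<e^{k^2}e^{-k^2-1}$, a contradiction.

Let $W$ be the final span. Every narrow $a$ is within distance 3 of $W$. It also satisfies $1/2\le2e^{k^2}/(\sqrt{2\pi}\|a\|_\Sigma)$, so $\|a\|_\Sigma\le2e^{k^2}$. The triangle inequality completes the proof. □

### 5.3 THE BLOCK DISTRIBUTIONS

Block $j$ carries a distribution $\pi_j$ with support $Y_j$ and mean $z_j$. We write

$$Y=\prod_jY_j,\qquad P=\prod_j\operatorname{conv}Y_j,\qquad z=(z_1,\dots,z_N).$$

For a linear function $a=(a_1,\dots,a_N)$, let $\rho_j(a)=\rho_{Y_j}(a_j)$ and $\|a\|_Y^2=\sum_j\rho_j(a)^2$. We use the same notation for the linear part of a split. A check $u$ **varies** on a set of assignments to block $j$ if $uA_jx_j \bmod 2$ is not constant on that set.

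Let $\pi^0_j$ be the distribution that flips each bit of $x^*$ in block $j$ independently with probability $1/k$. Each block is either **alive** or **dead**. After $t$ refinements, the following conditions will hold.

- **(B1)** At most $tN/k^2$ blocks are dead, and each has $|Y_j|=1$. Each alive block has $\pi_j\le2e^{5tk^5}\pi_j^0$.
- **(B2)** If $t\ge1$, each $\pi_j$ is round.
- **(B3)** Each check either is satisfied throughout $Y$ or varies on at least $V$ of the sets $Y_j$.

Initially all blocks are alive, and $\pi_j$ is $\pi^0_j$ conditioned on at most $2B/k$ flips. Markov's inequality gives (B1). Since $Y_j$ contains the unflipped assignment and all single flips, a check varies on $Y_j$ whenever $uA_j\ne0$. The first part of Lemma 1 then gives (B3), because $N/k\ge V$.

## 6 PRUNING THE TREE

### 6.1 REFINING THE BLOCKS

We first show how to make a few linear functions nearly constant, and to enforce one split, while moving the mean only slightly.

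**Lemma 4.** *Suppose that (B1)–(B3) hold for some $t<k$. Let $\pi'_j$ be distributions on $Y_j$ with joint mean $z'$. Suppose that $\pi_j/2\le\pi'_j\le3\pi_j/2$ for all but at most $F$ alive blocks. Let $W$ be a space of linear functions of dimension at most $k^3$, and let $\mathcal A$ be a set of at most $e^k$ linear functions.*

*There are new block distributions, with support $Y^+\subseteq Y$ and mean $z^+$, that satisfy (B1)–(B3) for $t+1$, as well as*

1. *$\|a\|_{Y^+}\le e^{-2k^2}\|a\|_Y$ for all $a\in W$, and*
2. *$a\cdot(z^+-z')\le k^{29}\|a\|_Y$ for all $a\in\mathcal A$.*

*If $t\ge1$ and $f$ is a given split with $f(z')>0$, we can also require that $f\ge1$ throughout $Y^+$.*

*Proof.* Call an alive block **near** if it satisfies the two-sided bound on $\pi_j'$, and **far** otherwise. To **kill** a block is to fix its assignment and declare it dead.

*Step 1: creating a surplus.* If no split is given, let $H=\emptyset$. Otherwise, let $f_j$ be the part of $f$ that depends on block $j$, and put

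$$\Delta_j=\max_{Y_j}f_j-f_j(z'_j).$$

For a near block, the bound $\pi_j'\ge\pi_j/2$ and roundness give

$$\Delta_j\ge\tfrac12\Big(\max_{Y_j}f_j-f_j(z_j)\Big)\ge\tfrac14\mathbb E_{\pi_j}|f_j-f_j(z_j)|\ge\frac{\rho_j(f)}{4\kappa}.$$

Let $H_0$ consist of the $h$ near blocks with largest $\rho_j(f)$. Let $\rho^*$ be the largest $\rho_j(f)$ among the other near blocks. Let $j_0$ maximize $\Delta_j$ over all blocks outside $H_0$, and put $H=H_0\cup\{j_0\}$.

Kill each block of $H$ at an assignment that maximizes $f_j$. Draw $x_j\sim\pi_j'$ independently for the other blocks, obtaining a configuration $x\in Y$.

When $f$ is given, the variable $X=\sum_{j\notin H}(f_j(x_j)-f_j(z_j'))$ has mean zero and is at most $(N-1)\Delta_{j_0}$. Hence $\Pr[X\ge-\Delta_{j_0}]\ge1/N$. On this event,

$$f(x)\ge f(z')+\frac{h\rho^*}{4\kappa}>(r+3)\rho^*. \tag{3}$$

*Step 2: forming cells.* We partition each $Y_j$ into cells, without reference to $x$. For dead blocks, far blocks and blocks in $H$, the cells are single points.

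Consider any other block, and put $\eta=e^{-2k^2}$. Let $W'$ be spanned by $W$ and the linear part of $f$, if $f$ is given. Use the distance

$$\sup\{a_j\cdot(y-y'):a\in W',\ \rho_j(a)\le1\}$$

on $Y_j$. It comes from a norm in dimension at most $k^3+1$, and $Y_j$ has diameter at most 1. By the usual volume bound, $Y_j$ can be divided into at most $(5/\eta)^{k^3+1}\le e^{3k^5}$ parts of diameter at most $\eta$.

In each part of $\pi'_j$-probability at least $e^{-4k^5}$, Lemma 2 provides a subset with a round conditional distribution. These subsets are the **regular** cells. Every remaining point forms an **exceptional** cell. The exceptional cells have total probability at most $e^{-k^5}+4/k^3\le1/(4k^2)$.

Let $C_j$ be the cell that contains $x_j$. Kill at $x_j$ every far block and every block with an exceptional cell. Give each remaining alive block the distribution $\pi'_j$ conditioned on $C_j$. This distribution is round and is at most $3e^{4k^5}\pi_j\le e^{5k^5}\pi_j$.

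In particular, $\pi_j^0(C_j)\ge e^{-6k^6}$ for these blocks. An affine subspace of codimension $\ell$ has $\pi^0_j$-probability at most $(1-1/k)^\ell$. The parities that are constant on $C_j$ therefore form a space $\Gamma_j$ of dimension at most $6k^7\le D$.

*Step 3: finding the determined checks.* For a set $Q$ of blocks, let $U_Q$ be the space of checks that vary on no cell $C_j$ with $j\notin Q$. Start with $Q=\emptyset$. While some $u\notin U_Q$ varies on fewer than $V+r$ cells outside $Q$, add the corresponding blocks to $Q$. Each step increases $\dim U_Q$. At the end, kill each block $j\in Q$ at $x_j$.

Suppose that at most $N/(2k^2)$ of the sampled cells are exceptional. Our parameters satisfy

$$F+h+1+\frac N{2k^2}+r(V+r)+r\le\frac N{k^2}. \tag{4}$$

Through the first $r$ steps, at least $(1-1/k)N$ blocks are therefore alive and outside $Q$. Lemma 1 gives $\dim U_Q<r$ at these times. The process thus stops in fewer than $r$ steps, with $\dim U_Q<r$ and $|Q|\le r(V+r)$.

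*Step 4: choosing the outcome.* Let $\bar x_j$ be the conditional mean of $x_j$ given its cell. For $a\in\mathcal A$, consider

$$\sum_{j\notin H}a_j\cdot(\bar x_j-z_j')\qquad\text{and}\qquad\sum_{j\in Q}a_j\cdot(x_j-\bar x_j).$$

The first sum has independent centered terms. So does the second, conditionally on the cells, which determine $Q$. In each sum, term $j$ has range at most $\rho_j(a)$. By Hoeffding's inequality, each sum exceeds $2\sqrt k\|a\|_Y$ with probability at most $e^{-8k}$. The probability of more than $N/(2k^2)$ exceptional cells is also at most $e^{-8k}$.

The total failure probability is at most $(2e^k+1)e^{-8k}<1/N$. We can therefore fix an outcome for which all of these bounds hold, together with (3) if $f$ is given.

*Step 5: repairing parities.* Let $U$ be the space of checks satisfied throughout $Y$, so that $U\subseteq U_Q$. The map $u\mapsto u(Ax+b)$ is a linear functional on $U_Q$ that vanishes on $U$. Replacing $x_j$ by $y_j\in Y_j$ adds to it the functional $u\mapsto uA_j(x_j+y_j)$, which also vanishes on $U$.

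We choose such replacements in distinct near blocks outside $H$. Suppose that some $u\in U_Q\setminus U$ lies in the kernel of all functionals chosen so far. By (B3), it varies on at least $V>F+h+1+r$ sets $Y_j$. Some unused near block outside $H$ thus has a replacement whose functional is nonzero at $u$.

After at most $r$ choices, the functionals span all those that vanish on $U$. Applying a suitable subset of the replacements gives a configuration that satisfies every check in $U_Q$. Kill the changed blocks at their new assignments. This completes the construction.

*Verification.* Condition (B1) follows from (4) and Step 2, and (B2) follows from Step 2. Each check in $U_Q$ is constant on $Y^+$ and is satisfied at one point of it. Every other check still varies on at least $V$ blocks. This proves (B3).

Claim 1 follows from the diameter of the cells. For Claim 2, Step 4 accounts for $4\sqrt k\|a\|_Y$. By Cauchy–Schwarz, the blocks in $H$ and the repaired blocks add at most $\sqrt{h+1+r}\,\|a\|_Y$. The total is at most $k^{29}\|a\|_Y$.

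Finally, suppose that $f$ is given. The repairs lower $f$ by at most $r\rho^*$, and moving within the remaining cells lowers it by at most $N\eta\rho^*\le\rho^*$. By (3), $f>2\rho^*$ throughout $Y^+$. Since $f$ takes values in $\frac12\mathbb Z$, either $\rho^*\ge1/2$ or $\rho^*=0$. In the first case we are done. In the second, the check $g\bmod2$ associated with $f$ varies on at most $F+h<V$ sets $Y_j$. By (B3) it is satisfied throughout $Y$, so $f$ is integer valued there, and $f>0$ implies $f\ge1$. □

### 6.2 ENFORCING MANY INEQUALITIES

Lemma 4 can be used at most $k$ times, but a path in the tree may have exponentially many edges in $k$. Most inequalities on the path will therefore be enforced only at the mean $z$.

For this purpose, each round creates an auxiliary random vector $G\in\mathbb R^{dN}$, which we call a **shadow**. Each shadow has a list of linear inequalities, initially empty. A shadow that has been through $\ell$ rounds satisfies the following conditions.

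- **(S1)** $\mathbb EG=z$, and $G$ almost surely satisfies its list, which has at most $\ell S$ entries.
- **(S2)** The law of $G$ is at most $e^{\ell k}$ times a Gaussian law whose covariance satisfies $\|a\|_\Sigma\ge(1-1/k)^{2\ell}\sigma\|a\|_Y$ for all $a$.
- **(S3)** $\Pr[|a\cdot G-\tau|\ge\lambda\|a\|_Y]\ge k^{-3}$ for all $a$ and $\tau$.

Together, (S1) and (S3) show that $z$ satisfies each listed inequality with a large margin. Condition (S2) will allow us to restore (S3) by refining only a few directions.

To **bypass** a node is to replace its subtree by the subtree of one of its children. The adversary then owes the inequality on the edge to that child. We call an inequality **secured** if it holds at every point of $P$ that satisfies all the lists. Since $P$ only shrinks and the lists only grow, a secured inequality remains secured.

**Lemma 5.** *Suppose that (B1)–(B3) hold for some $1\le t<k$, and that the $t-1$ shadows from earlier rounds satisfy (S1)–(S3). If the current tree has more than one leaf, we can bypass nodes so that at most two thirds of its leaves remain and all newly owed inequalities are secured. This takes one refinement and one new shadow, and it preserves all six conditions.*

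*Proof.* Create a Gaussian shadow with mean $z$ and independent blocks. By John's theorem, we can choose its covariance so that

$$\sigma\|a\|_Y\le\|a\|_\Sigma\le\sigma\sqrt d\,\|a\|_Y. \tag{5}$$

It satisfies (S1)–(S3) with $\ell=0$.

We take all shadows to be defined on nonatomic probability spaces. For a shadow $G$, let

$$M(G)=\{\mathbb E[\psi G]:\ 1/k\le\psi\le e^k,\ \mathbb E\psi=1\}.$$

This is a bounded convex set, closely related to the zonoid trimmed regions of [18]. The reweightings $\psi=1+\chi-\mathbb E\chi$ with $|\chi|\le1/4$ show that $z$ lies in its relative interior. The point $z$ also lies in the relative interior of $P$. Put

$$K=P\cap\bigcap_G M(G).$$

Starting at the root, follow the child with more leaves until reaching a node $v$ that has at most two thirds of the leaves. Then $v$ has more than one third of them. Write the inequalities on this path as $f\le0$. There are two cases.

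*Case 1: some split $f$ on the path has $f(z')>0$ at a point $z'\in K$.* Bypass its node toward the edge $f\ge1$, which removes the subtree of $v$. Let $G'$ be a reweighting of each shadow $G$ with mean $z'$, as provided by the definition of $M(G)$.

We need block distributions with mean $z'$. Call an alive block near if

$$z'_j-z_j=\mathbb E_{\pi_j}[\chi(y)(y-z_j)]\quad\text{for some function }|\chi|\le1/4.$$

For such a block, take $\pi'_j=(1+\chi-\mathbb E\chi)\pi_j$. For any other block, take any distribution on $Y_j$ with mean $z'_j$.

Suppose that $F'$ alive blocks are not near. For each of them, separation and roundness give an $a_j$ with $\rho_{Y_j}(a_j)=1$ and $a_j\cdot(z_j'-z_j)>1/(4\kappa)$. Set $a_j=0$ on the other blocks. A reweighting bounded by $e^k$ moves the mean of a Gaussian variable by at most $\sqrt{2k}$ standard deviations. Applying this to the new shadow and using (5), we get

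$$\frac{F'}{4\kappa}\le a\cdot(z'-z)\le\sigma\sqrt{2kdF'}.$$

Hence $F'\le32\kappa^2\sigma^2kd\le F$, as Lemma 4 requires. That lemma will secure $f\ge1$ when we apply it below.

*Case 2: every split $f$ on the path satisfies $f\le0$ throughout $K$.* Bypass the entire path toward $v$. Put $z'=z$ and $\pi'_j=\pi_j$.

By duality, the linear part of each such $f$ can be written as $a_P+\sum_Ga_G$, where the constant term of $f$ plus

$$\sup_Pa_P+\sum_G\sup_{M(G)}a_G$$

is at most zero. Add the inequality $a_G\cdot y\le\sup_{M(G)}a_G$ to the list of each shadow $G$. This secures $f\le0$.

We must now make the shadows satisfy their new lists. Let $\widetilde G=z+(1-1/k)(G-z)$. For any event $E$ of probability at least $e^{-k}$, the reweighting $\psi=1/k+(1-1/k)\mathbf 1_E/\Pr[E]$ shows that

$$\mathbb E[\widetilde G\mid E]\in M(G). \tag{6}$$

It follows that $\widetilde G$ violates each new inequality with probability less than $e^{-k}$. It satisfies the old inequalities by convexity.

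Choose an event $E$ of probability exactly $\varepsilon_1=(3/2)^ke^{-k}$ that contains all violations. Let $G'$ be $\widetilde G$ conditioned on the complement of $E$. Then

$$z=(1-\varepsilon_1)\mathbb EG'+\varepsilon_1\mathbb E[\widetilde G\mid E]. \tag{7}$$

By (6), the last conditional mean satisfies both the old and the new inequalities.

*Margins.* In either case, $G'$ satisfies its list. For a listed inequality $a\cdot y\le\beta$, put $\mu=\mathbb E[\beta-a\cdot G']$. We claim that

$$\mu\ge k^{31}\|a\|_Y,\qquad a\cdot(z'-\mathbb EG')\le\varepsilon_1\mu. \tag{8}$$

Apply (S3) with $\tau=\beta$. In Case 1, the bound $\psi\ge1/k$ gives $\mu\ge k^{-4}\lambda\|a\|_Y$. In Case 2, we get $\mu\ge(k^{-3}-\varepsilon_1)(1-1/k)\lambda\|a\|_Y$. Both imply the first part of (8). The second part is immediate in Case 1 and follows from (7) in Case 2.

*Refinement.* There are fewer than $k$ rounds in total, and $(1-1/k)^{2(k-1)}>1/8$. The law of each $G'$ is therefore at most $e^{k^2}$ times a Gaussian law with $\|a\|_\Sigma\ge\sigma\|a\|_Y/8$.

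Apply Lemma 3 to each $G'$, and let $W$ be the sum of the resulting subspaces. Let $\mathcal A$ consist of the linear parts of all listed inequalities. Then $\dim W\le k^3$ and $|\mathcal A|\le k^2S\le e^k$. Apply Lemma 4, with the split $f$ in Case 1, and replace each shadow by

$$G^+=z^++(1-1/k)(G'-\mathbb EG').$$

For a listed inequality, Claim 2 of Lemma 4 and (8) give

$$a\cdot(z^+-\mathbb EG')\le(k^{-2}+\varepsilon_1)\mu\le\mu/k.$$

Hence $a\cdot G^+\le a\cdot\mathbb EG'+\mu/k+(1-1/k)\mu=\beta$, which proves (S1).

During the round, each shadow was reweighted by a factor of at most $e^k$, translated, and contracted by $1-1/k$ at most twice. Since $\|a\|_{Y^+}\le\|a\|_Y$, condition (S2) is preserved.

It remains to prove (S3). If $a$ is narrow for $G'$, write $a=a'+a''$ as in Lemma 3. Claim 1 of Lemma 4 gives

$$\|a\|_{Y^+}\le e^{-2k^2}\|a'\|_Y+\|a''\|_Y\le\frac8\sigma\big(5e^{-k^2}+3\big)\le\frac{32}\sigma.$$

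Now take any $a$ with $\|a\|_{Y^+}>0$, scaled so that $\lambda\|a\|_{Y^+}=1-1/k$. Since $\sigma=k\lambda$, this $a$ is not narrow for $G'$. After contraction by $1-1/k$, that is exactly condition (S3) for $G^+$. If $\|a\|_{Y^+}=0$, the condition is trivial. □

### 6.3 PROOF OF THE MAIN THEOREM

*Proof of Theorem 2.* Start from the distributions of Section 5.3. Apply Lemma 4 once, with $\pi'_j=\pi_j$, $W=\{0\}$, $\mathcal A=\emptyset$ and no split, to make the blocks round. Then apply Lemma 5 repeatedly. Since $S\le(3/2)^{k-1}$, a single leaf remains after at most $k-1$ rounds.

Let $\nu$ be the product of the final block distributions, with the frozen variables set as in $x^*$. Every inequality on the original path to the remaining leaf has been secured. The final mean $z$ lies in $P$ and, by (S1), satisfies all the lists. Splits are affine in the block features, so $\nu$ satisfies every inequality on the path.

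We next show that $\nu\in\mathcal R(A,b)$. If a check is satisfied throughout $Y$, the mean of $\nu$ lies in its parity polytope. Otherwise, by (B3), each of at least $V$ blocks contains a nonconstant variable in the support of the check. If such a variable has mean $p$, roundness gives $2p(1-p)\ge1/\kappa$, so $p$ is at distance at least $1/(2\kappa)$ from $\{0,1\}$. On the support of the check, the mean of $\nu$ thus has $\ell_1$ distance at least $V/(2\kappa)\ge1$ from every 0/1 vector. It therefore lies in the parity polytope.

Every configuration in the support of $\nu$ differs from $x^*$ in at most $2n/k\le n^{1-c}$ positions. Hence $\mathbb E_\nu[\ln w]\ge\ln w(x^*)-Ln^{1-c}$. The only failure event is that of Lemma 1, whose probability over both block layouts is less than $2^{-\sqrt n}$. □

## 7 CONCLUSIONS

We studied the upper bounds obtained by running branch-and-cut on the queries generated by WISH. For uniformly random dense constraints and models with bounded influences, we showed that these bounds stay essentially trivial until the tree has $2^{n^{\Omega(1)}}$ leaves. This remains true with arbitrary row operations, all implied parity polytopes, the exact marginal polytope, and general disjunctions involving integer slack variables. The result is asymptotic and is consistent with the improvements observed on small grids.

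Three questions remain. With slack variables our exponent is small, and we do not know whether it can be raised to match the $2^{\Omega(n)}$ bound of Theorem 1. For Toeplitz matrices we proved only the slack-free bound, and an analogue of Lemma 1 would give the general one. Finally, our model excludes branching on the integrality of the auxiliary variables in extended encodings of the parity polytope, which the implementation in [10] permits.
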